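\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ru}{R_{\mathrm{u}}^{\star}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of the Memory-Load Tradeoff\\
for Caching with Uncoded Cache Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shared-link coded caching, a server fills the users' caches before it learns their demands, and then serves all demands with one broadcast. When the caches hold uncoded bits, the optimal worst-case load is known from the works of Wan, Tuninetti and Piantanida, and of Yu, Maddah-Ali and Avestimehr. This paper gives a short, self-contained proof of that result for any number of users, any number of files and any cache size.

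For achievability, the multicast messages are written as the coefficients of one polynomial. A substitution of variables visibly sends this polynomial to zero, and thereby recovers all the messages that the server omits. This replaces the combinatorial cancellation lemma of the known proof. For the converse, the known averaging argument is reduced to counting. One probability gives both the value of the bound and its convexity, with no entropy and no binomial identity. The count also shows that, under uncoded placement, the worst-case probability of correct decoding is exponentially small in the file size at any load below the optimum.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{aches} let a network move part of its traffic to times when the links are idle. Maddah-Ali and Niesen (MAN)~\cite{man} showed that they also create coding opportunities: if different users store different parts of the library, one transmission can serve several of them. In the MAN model there are $N$ files and $K$ users, each with room for $M$ files, and the goal is to minimize the length of the broadcast for the worst demand.

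The answer is known when the placement is uncoded. Let $r:=\min(K,N)$ and
\begin{align}
c_t:=\frac{\binom{K}{t+1}-\binom{K-r}{t+1}}{\binom{K}{t}},
\qquad t=0,1,\ldots,K,
\label{eq:ct}
\end{align}
and let $c(\cdot)$ be the piecewise linear function on $[0,K]$ that interpolates the points $(t,c_t)$. The optimal worst-case load under uncoded placement is
\begin{align}
\Ru=c(KM/N).
\label{eq:main}
\end{align}
This is the main result of Wan, Tuninetti and Piantanida \cite[Theorems~3 and~4]{wtp}; it is also \cite[Corollary~1]{yma}. Our purpose is to prove it more simply.

\subsection{Past Work}

\paragraph*{Converse bounds}
The proof in~\cite{wtp}, which originates in~\cite{wtp1,wtp2}, treats the delivery phase as an Index Coding (IC) problem. It sums the acyclic IC bound over demands and orderings of the users, proves the convexity of $(c_t)$ by calculation, and ends with a Fourier--Motzkin elimination. Yu, Maddah-Ali and Avestimehr (YMA)~\cite{yma} reach the same inequalities by a genie-aided argument and also cover the average load. The most compact version we know is due to Tuninetti \cite[Appendix~A]{hotplug}, for zero-error decoding in a more general model. It proves the acyclic bound with entropies, rewrites $c_t$ as a sum of binomial ratios, and applies Jensen's inequality.

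\paragraph*{Achievable bounds}
The MAN scheme attains~\eqref{eq:main} when $N\geq K$. For $N<K$, YMA choose one \emph{leader} among the users who demand each file and omit the MAN messages that involve no leader. They recover each omitted message from an identity indexed by a family of transversals of the demand classes \cite[Lemma~1]{yma}. The identity is verified by expanding it into subfiles, regrouping a multiple sum, and pairing its terms. The proof in~\cite{wtp} evaluates a general random coding bound for IC, and inserts in it the rank of the MAN messages, which comes from the YMA identity. The identity is extended to linear demands in~\cite{slfr}.

\paragraph*{Related techniques}
The acyclic bound, and the method of counting inputs that a receiver must tell apart, are classical in IC~\cite{bbjk,alon}. Our polynomial ring is the exterior algebra over $\mathbb{F}_2$. Duursma, Li and Wang~\cite{dlw} use exterior algebra to build regenerating codes, and a difference of binomial coefficients like the one in~\eqref{eq:ct} arises in the repair of several nodes with determinant codes~\cite{em}. Reed--Muller codes are used in~\cite{rm} to carry the YMA scheme over to systems with offline users. We therefore do not claim that polynomial methods as such are new in this area.

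\subsection{Main Contributions}

The result~\eqref{eq:main}, the optimal code, and the set of bits behind the converse all come from~\cite{man,wtp,yma}. Our contribution is the proof.
\begin{enumerate}
\item \emph{Converse by counting.}
We keep the acyclic sets and the averaging of~\cite{wtp}, and use Jensen's inequality as in~\cite{hotplug}. The remaining calculations are removed. A bijection gives the value $c_t$, a chain of nested events gives convexity, and a count of libraries handles any error probability.

\item \emph{Achievability by substitution.}
This is the larger simplification. The generating polynomial of the MAN messages has the form $\sum_i\ell_if_i$, with one linear form $\ell_i$ for each demanded file. Setting these forms to zero recovers all omitted messages at once. No identity among the messages has to be guessed or checked.
\end{enumerate}
Both parts use only one fact about the numerator in~\eqref{eq:ct}: \emph{it counts the $(t+1)$-subsets of a $K$-set that meet a given $r$-subset.} Neither part invokes a result from the caching or IC literature, and neither separates $N\geq K$ from $N<K$. The achievable region for general IC problems in \cite[Theorem~5]{wtp} is a separate result, which we neither use nor reprove.

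\subsection{Paper Outline}
Section~\ref{sec:model} gives the model and the MAN scheme. Section~\ref{sec:conv} proves the lower bound in~\eqref{eq:main}, and Section~\ref{sec:ach} the upper bound. Section~\ref{sec:concl} concludes. The proofs do not depend on the examples or remarks.

\section{System Model and the MAN Scheme}
\label{sec:model}

\subsection{Notation}
We write $[a:b]:=\{a,\ldots,b\}$ and $[n]:=[1:n]$, so that $[0]=\emptyset$. We set $\binom{n}{m}=0$ for $m>n$. File bits are added in $\mathbb{F}_2$.

\subsection{The Caching Problem: Definition}
The \emph{library} consists of $N$ files $F_1,\ldots,F_N$ of $B$ bits each. Its $NB$ bits are independent and uniform. Let $M\in[0,N]$.
\begin{itemize}
\item An \emph{uncoded placement} assigns to each bit position $b$ of the library a set $\Wc_b\subseteq[K]$ of users who cache that bit. Each user caches at most $MB$ bits, hence
\begin{align}
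\sum_b|\Wc_b|\leq KMB.
\label{eq:memory}
\end{align}

\item A demand $\mathbf{d}\in[N]^K$ is then announced to everyone. The server broadcasts $L=\lceil RB\rceil$ bits, which are an arbitrary function of $\mathbf{d}$ and the library.

\item User $k$ estimates $F_{d_k}$ by an arbitrary function of $\mathbf{d}$, its cache and the broadcast. The error probability $\epsilon$ is the maximum over $\mathbf{d}$ of the probability that some user errs.
\end{itemize}
The optimal load $\Ru$ is the infimum of those $R$ for which there are such schemes with $\epsilon\to0$ as $B\to\infty$.

\subsection{The Caching Problem: MAN Placement and Messages}
\label{sec:man}
Let $t\in[0:K]$, and let $B$ be a multiple of $\binom{K}{t}$. The MAN placement~\cite{man} cuts each file $F_i$ into equal subfiles $F_{i,\Wc}$, one for each $t$-subset $\Wc$ of $[K]$, and gives $F_{i,\Wc}$ to the users in $\Wc$. Each user holds a fraction $t/K$ of the library, so $M=tN/K$. The MAN messages for the demand $\mathbf{d}$ are
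\begin{align}
Y_{\Sc}:=\sum_{k\in\Sc}F_{d_k,\Sc\setminus\{k\}},
\qquad \Sc\subseteq[K],\ |\Sc|=t+1.
\label{eq:man}
\end{align}
A user $k$ who knows all these messages can decode. Indeed, if $k\notin\Wc$, then $Y_{\Wc\cup\{k\}}$ is the sum of $F_{d_k,\Wc}$ and of subfiles that user $k$ has cached.

\section{Converse Bound under Uncoded Cache Placement}
\label{sec:conv}

\subsection{Theorem Statement}

\begin{thm}
\label{thm:conv}
The function $c$ is convex and non-increasing, and every scheme with uncoded placement satisfies
\begin{align}
1-\epsilon\leq2^{\,L-B\,c(KM/N)}.
\label{eq:strong}
\end{align}
Consequently, for every $q\in[K]$,
\begin{align}
\Ru\geq c\Big(\frac{KM}{N}\Big)
\geq c_q+(c_q-c_{q-1})\Big(\frac{KM}{N}-q\Big).
\label{eq:lines}
\end{align}
\end{thm}

\subsection{An Example}
\label{sec:ex}
Take $N=2$, $K=B=4$ and the MAN placement with $t=1$, so that user $k$ caches the bits $F_{1,k}$ and $F_{2,k}$. Let users $1$ and $2$ demand $F_1$ and $F_2$, respectively. Fix all bits except
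\begin{align*}
F_{1,2},\quad F_{1,3},\quad F_{1,4},\quad F_{2,3},\quad F_{2,4}.
\end{align*}
If two such libraries differ in $F_1$, user $1$ must tell them apart. If they differ only in $F_2$, user $2$ must do so. In either case that user has the same cache under both libraries. A zero-error scheme therefore needs $2^5$ different broadcasts. The five index pairs above are the $2$-subsets of $[4]$ that meet $[2]$, which are the sets counted by the numerator of $c_1=5/4$.

\subsection{Proof of Theorem~\ref{thm:conv}}

Give user $k$ the rank $\pi(k)$ and file $i$ the rank $\rho(i)$, where $\pi$ and $\rho$ are permutations of $[K]$ and $[N]$. Call a bit position \emph{free} if the rank of its file is at most $r$ and is smaller than the rank of every user who caches it. Let $\Jc$ be the set of free positions.

\paragraph*{Step 1 (The broadcast must carry the free bits)}
Choose a demand in which the user of rank $j$ asks for the file of rank $j$, for all $j\in[r]$. Take two distinct libraries that agree outside $\Jc$, and let $j\leq r$ be the least rank of a file in which they differ. The user of rank $j$ has the same cache under both, because its free bits lie in files of smaller rank. If the broadcast is also the same, this user errs on one of them.

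Among the libraries on which nobody errs, each is thus determined by the broadcast and its bits outside $\Jc$. There are at most $2^{L+NB-|\Jc|}$ of them, and so
\begin{align}
1-\epsilon\leq2^{L-|\Jc|}.
\label{eq:count}
\end{align}

\paragraph*{Step 2 (The probability of being free)}
Draw $\pi$ and $\rho$ independently and uniformly. For any $i\in[N]$ and any $t$-subset $\Wc$ of $[K]$,
\begin{align}
\Pr\big[\rho(i)\leq r,\ \rho(i)<\pi(k)\ \ \forall k\in\Wc\big]=\frac{c_t}{N}.
\label{eq:prob}
\end{align}
Indeed, the pair $(j,\Tc):=(\rho(i),\pi(\Wc))$ is uniform over $N\binom{K}{t}$ values. The map $(j,\Tc)\mapsto\{j\}\cup\Tc$ is a bijection from the favorable pairs to the $(t+1)$-subsets of $[K]$ that meet $[r]$. Its inverse splits off the least element.

\paragraph*{Step 3 (Convexity and averaging)}
For $t\in[0:K-1]$, apply~\eqref{eq:prob} with $i=1$ to the sets $[t]$ and $[t]\cup\{K\}$, and subtract. This shows that $(c_t-c_{t+1})/N$ equals
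\begin{align*}
\Pr\big[\pi(K)\leq\rho(1)\leq r,\ \rho(1)<\pi(k)\ \ \forall k\in[t]\big].
\end{align*}
These events shrink as $t$ grows. The differences $c_t-c_{t+1}$ are therefore non-negative and non-increasing, that is, $c$ is non-increasing and convex. By~\eqref{eq:prob}, Jensen's inequality over the $NB$ positions, and~\eqref{eq:memory},
\begin{align*}
\mathbb{E}|\Jc|=\frac1N\sum_b c(|\Wc_b|)\geq B\,c\Big(\frac{KM}{N}\Big).
\end{align*}
Some ranking has $|\Jc|\geq\mathbb{E}|\Jc|$, and for it~\eqref{eq:count} gives~\eqref{eq:strong}.

If $R<c(KM/N)$, then~\eqref{eq:strong} forces $\epsilon\to1$ as $B\to\infty$. This proves the first inequality in~\eqref{eq:lines}. The second holds because a convex piecewise linear function lies above the line through each of its segments.\hfill$\blacksquare$

\subsection{Remarks}
\label{sec:convrem}

\paragraph{On the constraints used}
The proof uses only the total size $NB$ of the library and the total memory in~\eqref{eq:memory}. Like the bound in~\cite{wtp}, it remains valid when files and caches have unequal sizes with these totals.

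\paragraph{On the average load}
Suppose that the length $L_{\mathbf{d}}$ may depend on the demand, and that $\epsilon<1$. Write $c^{(e)}$ for the function $c$ with $e$ in place of $r$. Up to relabeling users and files, a demand with $e$ distinct entries is a vector $\mathbf{a}$ with $a_j=j$ for $j\in[e]$. Repeat the proof with $e$ in place of $r$, letting the user of rank $j$ ask for the file of rank $a_j$ for all $j\in[K]$. This demand is uniform over the relabelings of $\mathbf{a}$. Taking logarithms in~\eqref{eq:count} and averaging gives, over these relabelings,
\begin{align*}
\mathbb{E}L_{\mathbf{d}}\geq B\,c^{(e)}(KM/N)+\log_2(1-\epsilon).
\end{align*}
The scheme of Section~\ref{sec:ach} meets this bound asymptotically for all $e$ with one placement. We thus also recover the optimal average load under uncoded placement and uniform demands \cite[Theorem~1]{yma}.

\section{Achievable Bound under Uncoded Cache Placement}
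\label{sec:ach}

\subsection{Theorem Statement}

\begin{thm}
\label{thm:ach}
Let $t\in[0:K]$, and let $B$ be a multiple of $\binom{K}{t}$. Under the MAN placement, any demand with $e$ distinct entries can be served with zero error by sending
\begin{align}
\binom{K}{t+1}-\binom{K-e}{t+1}
\label{eq:number}
\end{align}
of the messages in~\eqref{eq:man}. Consequently, $\Ru\leq c(KM/N)$ for every $M\in[0,N]$.
\end{thm}

Theorems~\ref{thm:conv} and~\ref{thm:ach} together give~\eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:ach}}

We may assume that each subfile is one bit, since longer subfiles can be handled bit by bit. Work in the ring
\begin{align*}
\mathbb{F}_2[x_1,\ldots,x_K]/(x_1^2,\ldots,x_K^2),
\end{align*}
which has as a basis the monomials $x^{\Sc}:=\prod_{k\in\Sc}x_k$, $\Sc\subseteq[K]$. For each file $i$, put
\begin{align*}
f_i:=\sum_{|\Wc|=t}F_{i,\Wc}\,x^{\Wc},
\qquad
\ell_i:=\sum_{k:\,d_k=i}x_k.
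\end{align*}
Since $x_kx^{\Wc}=0$ for $k\in\Wc$, the MAN messages have the generating polynomial
\begin{align}
Y:=\sum_{|\Sc|=t+1}Y_{\Sc}\,x^{\Sc}
=\sum_{k\in[K]}x_kf_{d_k}
=\sum_{i\in[N]}\ell_if_i.
\label{eq:Y}
\end{align}

For each demanded file, choose one user who demands it as its leader. Write $Y=P+Q$, where $P$ collects the terms whose set $\Sc$ contains a leader. The server sends the coefficients of $P$, whose number is~\eqref{eq:number}.

Let $\sigma$ replace each leader's variable by the sum of the variables of the other users with the same demand (by zero if there are none), and fix all other variables. This substitution is a well-defined ring homomorphism, because in characteristic two any sum of variables again has square zero. By construction $\sigma(\ell_i)=0$ for all $i$, so $\sigma(Y)=0$ by~\eqref{eq:Y}. Also $\sigma(Q)=Q$, since $Q$ involves no leader. Hence
\begin{align}
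Q=\sigma(P).
\label{eq:decode}
\end{align}
Every user can thus compute all the MAN messages from the broadcast, and decodes as in Section~\ref{sec:man}. As $e\leq r$, the load is at most $c_t$.

Other cache sizes follow by the usual memory sharing. Write $KM/N=\theta(q-1)+(1-\theta)q$ with $q\in[K]$ and $\theta\in[0,1]$. Use $t=q-1$ on $\theta B$ bits of each file and $t=q$ on another $(1-\theta)B$ bits, rounding each length down to a multiple of the corresponding $\binom{K}{t}$. Fewer than $2^K$ bits per file remain; they are not cached, and are sent uncoded when demanded. Each cache holds at most $MB$ bits, and the broadcast has at most $B\,c(KM/N)+r2^K$ bits. Letting $B\to\infty$ completes the proof.\hfill$\blacksquare$

\subsection{Remarks}

\paragraph{On the relation to the YMA identity}
In the example of Section~\ref{sec:ex}, take $\mathbf{d}=(1,2,1,2)$ with leaders $1$ and $2$. Then $Y=(x_1+x_3)f_1+(x_2+x_4)f_2$. The substitution $x_1\mapsto x_3$, $x_2\mapsto x_4$ sends $x_1x_3$ and $x_2x_4$ to zero, and sends $x_1x_2$, $x_1x_4$ and $x_2x_3$ to $x_3x_4$. So~\eqref{eq:decode} reads
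\begin{align*}
Y_{\{3,4\}}=Y_{\{1,2\}}+Y_{\{1,4\}}+Y_{\{2,3\}},
\end{align*}
and five bits suffice. In general, comparing coefficients in~\eqref{eq:decode} gives the decoding equations of~\cite{yma}. Their sum over transversals is the expansion of $\sigma(P)$, which the proof above never has to carry out.

\paragraph{On the IC formulation}
Theorem~4 of~\cite{wtp} describes the delivery as an instance of \cite[Theorem~5]{wtp}, with the subfiles as the variables $U_i$ and the MAN messages as the variable $\mathbf{V}$. That instance needs two facts: each user can decode from $\mathbf{V}$ and its cache, and $H(\mathbf{V})\leq Bc_t$ bits. The first is in Section~\ref{sec:man}, and the second follows from~\eqref{eq:decode}. That description of the delivery is thus recovered as well.

\paragraph{On linear demands over any finite field}
Let the file symbols lie in a finite field $\mathbb{F}$, and let user $k$ demand $\sum_iD_{k,i}F_i$, where the matrix $D$ is known to all and has rank $e$. Keep the MAN placement. Regard $f_i$ as an element of $\Lambda^tV$, where $V=\mathbb{F}^K$ has basis $x_1,\ldots,x_K$, and put
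\begin{align*}
\ell_i:=\sum_kD_{k,i}x_k,\qquad Y:=\sum_i\ell_i\wedge f_i.
\end{align*}
The coefficients of $Y$ are the MAN messages for the demanded combinations, up to the signs of their terms, so $Y$ lets every user decode. The $\ell_i$ span a subspace $E$ of dimension $e$, and $Y$ lies in the kernel of the surjection $\Lambda^{t+1}V\to\Lambda^{t+1}(V/E)$. The dimension of this kernel is~\eqref{eq:number}, so that many symbols describe $Y$. This proves \cite[Theorem~1]{slfr}.

\section{Conclusion}
\label{sec:concl}

We gave a self-contained proof of the optimal worst-case load of shared-link caching under uncoded placement. The two bounds agree because they count the same objects, the $(t+1)$-subsets of $[K]$ that meet a fixed $r$-subset. In the converse these sets list the ways in which a bit cached by $t$ users can be free. In the scheme, for a demand with $r$ distinct files, they list the coefficients of $Y$ that are sent, and one substitution supplies the rest.

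\end{document}
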